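# Existence without convexity in the sparse terminal control of singular Allen–Cahn systems with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of an Allen–Cahn system with a logarithmic double well potential and a dynamic boundary condition. The distributed control takes its values in an arbitrary compact set containing zero and is charged a nonconvex sparsity cost, such as the measure of its support. If the bulk tracking term is absent, or has a smooth target and a small weight, we prove that optimal controls exist and are exactly those of the convexified problem, provided the latter is feasible. This holds for every control amplitude if the terminal cost is locally Lipschitz and the terminal constraint is convex with nonempty interior. If controls of both signs are allowed, it holds for almost every amplitude with any nonnegative lower semicontinuous terminal cost, which includes the case of an exactly prescribed terminal state. In these situations, the controls of least $L^1$-norm that reach a target under a symmetric bound are bang-off-bang and are precisely the controls of least support. Examples show that existence can fail if the potential is tilted beyond the loss of one well, if the tracking weight is large, or if the support cost is imposed on the boundary control.

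**Key words:** Allen–Cahn equation, dynamic boundary condition, singular potential, sparsity, nonconvex control cost, bang-off-bang controls, second-order conditions.

**AMS (MOS) Subject Classification:** 35K58, 49J20, 49J30, 49J45, 49K20.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$. We write $\partial_{\mathbf n}$ for the outward normal derivative and $\Delta_\Gamma$ for the Laplace–Beltrami operator. For $T>0$ put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. The state system is
$$\partial_t y-\Delta y+f'(y)=u\quad\text{in }Q,\tag{1.1}$$
$$\partial_t y_\Gamma-\Delta_\Gamma y_\Gamma+\partial_{\mathbf n}y+f_\Gamma'(y_\Gamma)=u_\Gamma,\qquad y_\Gamma=y_{|\Gamma}\quad\text{on }\Sigma,\tag{1.2}$$
$$y(0)=y_0,\qquad y_\Gamma(0)=y_{0|\Gamma}.\tag{1.3}$$
It describes a phase transition in a container coupled to one on its wall. The model potential is
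$$f_{\log}(r)=c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad 0<c_1<c_2.\tag{1.4}$$

The cost of the state and of the boundary control is
$$J(y,u_\Gamma):=\frac{\beta_1}2\iint_Q|y-y_Q|^2+\frac{\beta_2}2\iint_\Sigma|y_\Gamma-y_\Sigma|^2+\Phi(y(T))+\iint_\Sigma\Big(\frac{\nu_\Gamma}2u_\Gamma^2+\alpha_\Gamma|u_\Gamma|\Big).$$
The terminal cost $\Phi$ may take the value $+\infty$ and can thus encode constraints. Given a compact set $E\subset\mathbb R$, a function $g$ on $E$, an amplitude $\rho>0$ and a bound $\rho_\Gamma\ge0$, we study the following problem.

**(CP)** Minimize $J(y,u_\Gamma)+\iint_Q g(u/\rho)$ subject to (1.1)–(1.3), $u\in\rho E$ a.e. in $Q$, and $|u_\Gamma|\le\rho_\Gamma$ a.e. on $\Sigma$.

Neither $E$ nor $g$ has to be convex. The main example is the *support cost*
$$E=[-1,1],\qquad g(v)=\alpha\,\mathbf 1_{\{v\ne0\}}+\frac\nu2v^2,\qquad\alpha>0,\ \nu\ge0.\tag{1.5}$$
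Other examples are $g(v)=|v|^s$ with $0<s<1$, and finite sets $E$, as in mixed-integer control.

Since Stadler's paper [20], it has been customary to promote small supports by an $L^1$ term. For (1.1)–(1.3), Sprekels and Tröltzsch [19] derived sparsity properties and second-order sufficient conditions for such a cost, building on [4]. The $L^1$-norm is a convex substitute for the measure of the support. It is used because that measure is not weakly lower semicontinuous, so that minimizing sequences may oscillate. We ask whether a sparsest control exists nevertheless, and whether the convex substitute finds it.

For linear ordinary differential equations, existence without convexity goes back to Neustadt [18]. The equivalence of $L^0$ and $L^1$ minimization under a normality condition is studied in [17, 7]. For partial differential equations, support costs were analyzed in [9, 1, 23], and [23] contains a linear elliptic problem without a solution. Relaxed controls can be approximated by discrete-valued ones [8], but this does not give attainment. The switching structure of sparse controls for the one-dimensional heat equation is studied in [21].

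Our main result, Theorem 4.3, answers both questions affirmatively if $\beta_1$ is zero or small and if, apart from a mild condition at $\pm1$,
$$f'(r)f'''(r)<0\quad\text{at every zero }r\text{ of }f''.\tag{1.6}$$
The potential (1.4) satisfies (1.6). The theorem holds for every $\rho$ if $\Phi$ is directionally Lipschitz. It holds for almost every $\rho$ with an arbitrary nonnegative lower semicontinuous $\Phi$ if $E$ contains numbers of both signs. In both cases the convexified problem must be feasible. We do not know whether exceptional amplitudes occur.

The mechanism is easy to describe for $\beta_1=0$. Suppose that, on a set of positive measure, an optimal control of the convexified problem lies in an interval where the convexified cost is affine with slope $\theta$. On that set we prove
$$f''(y)=0,\qquad\theta f'''(y)\ge0.\tag{1.7}$$
The first relation forces $u=f'(y)$ there. Since $u$ has the sign of $\theta$, the second contradicts (1.6).

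Both relations have precedents for differentiable costs. Lou [13] used first-order conditions on level sets of the adjoint state to obtain existence without convexity. Mazari-Fouquer and Nadin [15] obtained pointwise second-order conditions on singular sets of semilinear parabolic problems by concentrating oscillating solutions. Theirs is the work closest to ours. Second-order arguments also give the bang-bang property in bilinear problems [16, 6].

To our knowledge, two things are new here. One is the observation that the relations (1.7) are incompatible with optimality for a double well, although $f'''$ changes sign. The other is a proof of (1.7) under terminal constraints. If $y(T)$ is prescribed, no adjoint state is available a priori, and variations supported in a merely measurable set must leave $y(T)$ unchanged. We construct variations whose effect away from that set is exponentially small, by making the linearized state vanish on a grid. The resulting decay is akin to the one used in numerical homogenization [14]. The remaining error is absorbed by a calmness argument in the sense of Clarke [2, Sect. 6.4].

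Section 2 contains the assumptions and the facts needed about the state system. The localized variations are constructed in Section 3. Section 4 contains the necessary conditions, the existence theorem and the counterexamples. Two auxiliary results are proved in an appendix.

We put
$$\mathcal H:=L^2(\Omega)\times L^2(\Gamma),\qquad \mathcal V:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},$$
and identify $v\in C(\overline\Omega)$ with $(v,v_{|\Gamma})\in\mathcal H$. We write $L:=\partial_t-\Delta$ and use the parabolic Sobolev and Hölder spaces of [11]. Points of space-time are denoted by $X=(x,t)$. The open balls of the metric $d(X,X'):=\max\{|x-x'|,|t-t'|^{1/2}\}$ are denoted by $P_r(X)$, and their measure is a constant times $r^5$. The mean of $w$ over $P$ is $\langle w\rangle_P$. The letters $c,C$ stand for positive constants that may change from line to line.

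## 2 General assumptions and the state system

We assume the following throughout.

**(A1)** $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma,1}+f_{\Gamma,2}$. The functions $f_1,f_{\Gamma,1}:\mathbb R\to[0,+\infty]$ are convex and lower semicontinuous, vanish at $0$, and belong to $C^4(-1,1)$. Their derivatives tend to $\pm\infty$ at $\pm1$, and $|f_1'|\le C(1+|f_{\Gamma,1}'|)$. The functions $f_2,f_{\Gamma,2}$ have Lipschitz derivatives on $\mathbb R$ and belong to $C^4[-1,1]$.

**(A2)** $y_0\in C^2(\overline\Omega)$ and $\max|y_0|<1$.

**(A3)** $E$ is compact and contains $0$. The function $g:E\to[0,\infty)$ is bounded and lower semicontinuous, $g(0)=0$, and $g(v)\ge\alpha|v|$ for some $\alpha>0$.

**(A4)** $\beta_1,\beta_2,\nu_\Gamma,\alpha_\Gamma\ge0$, $y_Q\in C^2(\overline Q)$, $y_\Sigma\in L^2(\Sigma)$, and $\Phi:C(\overline\Omega)\to[0,+\infty]$ is lower semicontinuous.

The next result is taken from [19, Thms. 2.2 and 3.3]; see also [4].

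**Theorem 2.1.** *For every $(u,u_\Gamma)\in L^\infty(Q)\times L^\infty(\Sigma)$ the state system has a unique strong solution, and $y\in W^{2,1}_2(Q)$. For controls in a bounded set, the states are bounded in $H^1(0,T;\mathcal H)$ and take their values in a fixed compact subset of $(-1,1)$. The control-to-state operator is continuously Fréchet differentiable from $L^\infty(Q)\times L^\infty(\Sigma)$ into itself.*

Let $A$ be the nonnegative selfadjoint operator in $\mathcal H$ associated with the form $\int_\Omega|\nabla v|^2+\int_\Gamma|\nabla_\Gamma v_\Gamma|^2$ on $\mathcal V$. Its domain is contained in $H^2(\Omega)\times H^2(\Gamma)$ by [3, Lem. 3.1]. Interpolation shows that $D(A^{7/8})$ embeds in $H^{7/4}(\Omega)$, and hence compactly in $C(\overline\Omega)$.

For bounded pairs $\mathbf V=(V,V_\Gamma)$ and $\mathbf F=(F,F_\Gamma)$ we consider the linear system
$$\xi'+A\xi+\mathbf V\xi=\mathbf F\quad\text{on }(s,T),\qquad\xi(s)=\xi_0\in\mathcal H.\tag{2.1}$$

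**Lemma 2.2.** *With constants depending only on $\Omega$, $T$ and $\|\mathbf V\|_\infty$, we have*
$$\|\xi(t)\|_{C(\overline\Omega)}\le C(t-s)^{-7/8}\|\xi_0\|_{\mathcal H}+C(t-s)^{1/8}\|\mathbf F\|_\infty,\tag{2.2}$$
$$\|\xi\|_{L^1(Q)}\le C\|F\|_{L^1(Q)}\qquad\text{if }s=0,\ \xi_0=0,\ F_\Gamma=0.\tag{2.3}$$
*Moreover, if controls converge weakly-star in $L^\infty$, then the solutions of (1.1)–(1.3) converge in $C(\overline Q)$ to the state of the limit control.*

*Proof.* The energy estimate bounds $\|\xi(t)\|_{\mathcal H}$ by $C(\|\xi_0\|_{\mathcal H}+\|\mathbf F\|_\infty)$. Duhamel's formula and the bound $\|e^{-tA}\|_{\mathcal H\to D(A^{7/8})}\le Ct^{-7/8}$ then give (2.2).

For (2.3), test (2.1) with the solution of the adjoint system with right-hand side $(\operatorname{sign}\xi,0)$ and zero terminal value. That solution is bounded by (2.2).

By Duhamel's formula and Theorem 2.1, the states of bounded controls are bounded in $C([0,T];D(A^{7/8}))\cap H^1(0,T;\mathcal H)$. They are therefore relatively compact in $C(\overline Q)$. We can pass to the limit in the state system, and uniqueness identifies the limit. ∎

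We also use two standard local facts. First, let $r\le1$, let $V$ be bounded, and let $w\in W^{2,1}_2(P_r(X))$ solve $(L+V)w=F$ with bounded $F$. Then, for distinct $X',X''\in P_{r/2}(X)$,
$$|w(X')|+r|\nabla w(X')|+r\,\frac{|w(X')-w(X'')|}{d(X',X'')}\le C\Big(\langle|w|\rangle_{P_r(X)}+r^2\|F\|_{L^\infty(P_r(X))}\Big).\tag{2.4}$$
This follows by rescaling the interior $W^{2,1}_q$ estimate with $q>5$; see [11, Ch. IV].

Second, weak derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this to $w$ and then to $\nabla w(\cdot,t)$ gives
$$w\in W^{2,1}_{2,\rm loc}\quad\Longrightarrow\quad Lw=0\ \text{ a.e. on }\{w=0\}.\tag{2.5}$$

## 3 Localized variations of the state

In this section $\mathcal C$ is the product of an open ball and an open interval, with $\overline{\mathcal C}\subset Q$, and $K\subset\mathcal C$ is a compact set of positive measure. It may have empty interior.

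Let $\mathcal Z$ be the space of all $z\in W^{2,1}_2(\mathcal C)$ with compact support in $\mathcal C$ and
$$\|z\|_{\mathcal Z}:=\|z\|_\infty+\|Lz\|_\infty<\infty.$$
We extend these functions by zero.

**Lemma 3.1.** *Let $V\in L^\infty(\mathcal C)$. For small $r>0$ there are $z_r\in\mathcal Z\setminus\{0\}$ such that, as $r\searrow0$,*
$$\|z_r\|_{\mathcal Z}\to0,\qquad\|(L+V)z_r\|_{L^\infty(\mathcal C\setminus K)}+\iint_{\mathcal C\setminus K}z_r^2=o\Big(\iint_{\mathcal C}z_r^2\Big).\tag{3.1}$$

Note that the first term in the second relation is linear in $z_r$, and yet it is negligible against a quadratic one.

*Proof.* **Step 1: construction.** By the theorems of Lebesgue and Egorov, there is a compact set $K'\subset K$ of positive measure such that
$$\omega(r):=\sup_{X\in K'}\frac{|P_r(X)\setminus K|}{|P_r(X)|}\to0\quad\text{as }r\searrow0.$$
Let $\{X_1,\dots,X_N\}$ be a maximal $2r$-separated subset of $K'$. The balls $P_r(X_i)$ are disjoint and the balls $P_{2r}(X_i)$ cover $K'$, so $N\ge cr^{-5}$.

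Let $\mathcal G$ be a maximal $\Lambda r$-separated subset of $\mathcal C$. If $\Lambda r\le1$, it has at most $C(\Lambda r)^{-5}$ points. We fix $\Lambda\ge1$ so large that $\#\mathcal G<N$ for all small $r$.

For $a\in\mathbb R^N$ let $\eta$ solve
$$(L+V)\eta=h:=\sum_{i=1}^Na_i\mathbf 1_{K\cap P_r(X_i)}\quad\text{in }\mathcal C,$$
with zero data on the parabolic boundary. The function $\eta$ is continuous and depends linearly on $a$. Since $\#\mathcal G<N$, we can choose $a$ such that
$$\eta=0\ \text{ on }\mathcal G,\qquad\max_i|a_i|=r.$$
The maximum principle gives $\|\eta\|_\infty\le Cr$.

Fix an open set $O$ with $K\subset O\Subset\mathcal C$, and a cutoff function $\chi\in C_c^\infty(\mathcal C)$ equal to $1$ near $\overline O$. We put $z_r:=\chi\eta$.

**Step 2: a lower bound.** Test the equation with a nonnegative $\varphi\in C_c^\infty(P_r(X_i))$ such that $\varphi=1$ on $P_{r/2}(X_i)$ and $|\varphi|+r^2|\partial_t\varphi|+r^2|\Delta\varphi|\le C$. For small $r$ we have $\omega(r/2)\le1/2$, and we obtain
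$$r^2|a_i|\le C\langle|\eta|\rangle_{P_r(X_i)}.\tag{3.2}$$
For an index with $|a_i|=r$, this yields
$$\iint_{\mathcal C}z_r^2\ge c\,r^{11}.\tag{3.3}$$
Every ball $P_r(X_i)$ that meets $P_r(X)$ lies in $P_{3r}(X)$. Hence (2.4) and (3.2) give, for small $r$,
$$z_r(X)^2\le C\langle z_r^2\rangle_{P_{3r}(X)}\qquad\text{for }X\in O.\tag{3.4}$$

**Step 3: decay.** Let $D\ge2\Lambda$ and $Dr\le1$. Suppose that $P_{Dr}(X)\subset\mathcal C$ and $d(X,K')\ge(D+1)r$. Then $h=0$ on $P_{Dr}(X)$, and $\eta$ has a zero in $P_{\Lambda r}(X)$. By (2.4),
$$|\eta(X)|\le C_0\,\frac\Lambda D\,\langle|\eta|\rangle_{P_{Dr}(X)},\tag{3.5}$$
where $C_0\ge1$ is independent of $D$ and $r$.

For $D=2C_0\Lambda$ this implies $|\eta(X)|\le\frac12\sup_{P_{Dr}(X)}|\eta|$. Starting from a point of a fixed compact subset of $\mathcal C\setminus K$, we can iterate this inequality at least $c/r$ times. Using (2.4) once more for the gradient, we find
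$$|\eta|+|\nabla\eta|\le Ce^{-c/r}\quad\text{on }\operatorname{supp}\chi\setminus O.\tag{3.6}$$
Now
$$(L+V)z_r=h+(L\chi)\eta-2\nabla\chi\cdot\nabla\eta.$$
Therefore $\|z_r\|_{\mathcal Z}\to0$, and $|(L+V)z_r|\le Ce^{-c/r}$ outside $K$. In view of (3.3), this settles the first term in (3.1).

**Step 4: concentration on $K$.** Fix any $D\ge2\Lambda$ and split $\mathcal C\setminus K$ into three parts.

The integral of $z_r^2$ over $\mathcal C\setminus O$ is exponentially small by (3.6).

On the part of $O\setminus K$ where $d(X,K')\ge(D+1)r$, we square (3.5) and use Fubini's theorem. For small $r$, this part contributes at most $(C_0\Lambda/D)^2\iint z_r^2$.

On the remaining part we use (3.4). A ball of radius $3r$ that meets this part lies in a ball of radius $(D+7)r$ centered in $K'$. By Fubini's theorem, the contribution is at most $C(D+7)^5\omega((D+7)r)\iint z_r^2$.

We let first $r\searrow0$ and then $D\to\infty$, and obtain (3.1). ∎

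Now let $y$ be the state of a bounded control $(u,u_\Gamma)$. For small $z\in\mathcal Z$ put
$$\mathcal N(z):=Lz+f'(y+z)-f'(y),\qquad e(z):=\iint_{\mathcal C\setminus K}|\mathcal N(z)|.$$
Thus $y+z$ is the state of $(u+\mathcal N(z),u_\Gamma)$, and $e(z)$ measures the change of the control outside $K$. For $\theta\in\mathbb R$ we set
$$W(X,r):=\frac{\beta_1}2(r-y_Q(X))^2+\theta f'(r).$$
Primes on $W$ denote derivatives with respect to $r$.

**Theorem 3.2.** *Suppose that there is a constant $C$ such that*
$$\iint_{\mathcal C}\big(W(\cdot,y+z)-W(\cdot,y)\big)\ge-C\,e(z)\tag{3.7}$$
*for all sufficiently small $z\in\mathcal Z$. Then $W'(\cdot,y)=0$ and $W''(\cdot,y)\ge0$ almost everywhere on $K$.*

*Proof.* Put $V:=f''(y)$. Insert $z=\pm s\varphi$ with $\varphi\in C_c^\infty(\mathcal C)$, divide by $s$, and let $s\searrow0$. This gives
$$\Big|\iint_{\mathcal C}W'(\cdot,y)\varphi\Big|\le C\,\|(L+V)\varphi\|_{L^1(\mathcal C\setminus K)}.$$
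By the Hahn–Banach theorem, there is $w\in L^\infty(\mathcal C)$ with $w=0$ on $K$ and
$$-\partial_tw-\Delta w+Vw=W'(\cdot,y)$$
in the sense of distributions. Interior regularity gives $w\in W^{2,1}_{2,\rm loc}(\mathcal C)$. Hence $W'(\cdot,y)=0$ a.e. on $K$, by (2.5) with time reversed.

Suppose that the second assertion fails. Then $W''(\cdot,y)\le-\delta<0$ on a compact set $K_1\subset K$ of positive measure. Let $z_r$ be given by Lemma 3.1 for $K_1$. Since $|\mathcal N(\pm z_r)|\le|(L+V)z_r|+Cz_r^2$, we have $e(\pm z_r)=o(\iint z_r^2)$.

Adding the inequalities (3.7) for $z_r$ and $-z_r$, we obtain
$$\iint_{\mathcal C}W''(\cdot,y)z_r^2\ge-o\Big(\iint_{\mathcal C}z_r^2\Big).$$
By (3.1), the left-hand side is at most $(-\delta+o(1))\iint z_r^2$. This is a contradiction. ∎

To verify (3.7), we replace the $L^1$ error $e(z)$ by a uniformly small one.

**Lemma 3.3.** *There is a constant $C_1$ with the following property. For every sufficiently small $z\in\mathcal Z$, and with $h:=\mathbf 1_K\mathcal N(z)$, there is $k\in L^\infty(Q)$ such that the state $\tilde y$ of $(u+h+k,u_\Gamma)$ equals $y$ outside a compact subset of $Q$, and*
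$$\|k\|_\infty+\|\tilde y-y-z\|_{L^1(Q)}\le C_1e(z).\tag{3.8}$$

*Proof.* Let $y+w$ be the state of $(u+h,u_\Gamma)$. The function $\zeta:=w-z$ solves (2.1) with uniformly bounded potentials, zero initial value, $F_\Gamma=0$, and $F=-\mathbf 1_{\mathcal C\setminus K}\mathcal N(z)$. By (2.3), $\|\zeta\|_{L^1(Q)}\le Ce(z)$.

Fix $\psi\in C_c^\infty(Q)$ with $0\le\psi\le1$ and $\psi=1$ near $\overline{\mathcal C}$. Put $\tilde y:=y+\psi w=y+z+\psi\zeta$. This is the state of $(u+h+k,u_\Gamma)$, where
$$k=(L\psi)w-2\nabla\psi\cdot\nabla w+f'(y+\psi w)-f'(y)-\psi\big(f'(y+w)-f'(y)\big).$$
The function $k$ is supported in a fixed compact subset of $Q\setminus\overline{\mathcal C}$. In $Q\setminus\overline{\mathcal C}$ we have $w=\zeta$, and $\zeta$ solves a homogeneous equation. Thus (2.4) gives $|w|+|\nabla w|\le Ce(z)$ on the support of $k$, and (3.8) follows. ∎

## 4 The optimal control problem

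### 4.1 The convexified problem

Let $G$ be the convex envelope of $g$ on $\operatorname{conv}E$, that is,
$$G(v)=\min\{\lambda g(a)+(1-\lambda)g(b):\ a,b\in E,\ \lambda\in[0,1],\ \lambda a+(1-\lambda)b=v\}.$$
By (A3), the minimum is attained, $G$ is continuous, $G(0)=0$, and $G(v)\ge\alpha|v|$.

A *gap* is a maximal open interval in $\operatorname{conv}E$ on which $G$ is affine. There are at most countably many gaps. Let $E_*$ be the set of points of $\operatorname{conv}E$ that lie in no gap. If the above minimum is attained with $a<v<b$, then $G$ is affine on $[a,b]$. Consequently,
$$E_*\subset E\qquad\text{and}\qquad G=g\ \text{ on }E_*.\tag{4.1}$$
No gap contains $0$. If $I$ is a gap and $\theta$ is the slope of $v\mapsto G(v/\rho)$ on $\rho I$, then convexity gives
$$|\theta|\ge\alpha/\rho,\qquad\theta v>0\ \text{ for }v\in\rho I.\tag{4.2}$$

The convexified problem reads as follows.

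**(RP)** Minimize $J(y,u_\Gamma)+\iint_QG(u/\rho)$ subject to (1.1)–(1.3), $u\in\rho\operatorname{conv}E$ a.e. in $Q$, and $|u_\Gamma|\le\rho_\Gamma$ a.e. on $\Sigma$.

Denote its infimum by $m(\rho)\in[0,+\infty]$. If $m(\rho)<\infty$, it is attained, by Lemma 2.2 and the weak lower semicontinuity of the convex terms.

The function $m$ is nonincreasing, since the admissible set grows with $\rho$ and $G(v/\rho)$ does not increase. By Lebesgue's theorem on monotone functions, almost every $\rho$ with $m(\rho)<\infty$ satisfies
$$\liminf_{\sigma\searrow0}\frac{m(\rho+\sigma)-m(\rho)}\sigma>-\infty.\tag{4.3}$$

We will work under either of two hypotheses.

**(H1)** For every $v$ with $\Phi(v)<\infty$ there are $w_0\in C(\overline\Omega)$ and $\delta,M>0$ such that $\Phi(v+\sigma w)\le\Phi(v)+M\sigma$ whenever $0\le\sigma\le\delta$ and $\|w-w_0\|_{C(\overline\Omega)}\le\delta$.

**(H2)** $\min E<0<\max E$, and $\rho$ satisfies (4.3).

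**Remark 4.1.** Hypothesis (H1) is what we mean by directionally Lipschitz. It holds if $\Phi$ is the sum of a locally Lipschitz function and the indicator function of a closed convex set with an interior point $v_0$ in $C(\overline\Omega)$: take $w_0=v_0-v$. This covers the quadratic terminal costs of [19], balls of positive radius around a target, and the requirement $y(T)\ge c$ that the whole container has changed phase. Hypothesis (H2) imposes no regularity on $\Phi$.

### 4.2 Pointwise necessary optimality conditions

**Theorem 4.2.** *Assume (A1)–(A4). Let $(u,u_\Gamma)$ have finite cost in (RP), and let $y$ be its state. Suppose that either*

*(i) (H1) holds and $(u,u_\Gamma)$ is locally optimal for (RP) in the sense of $L^\infty$, or*

*(ii) (H2) holds and $(u,u_\Gamma)$ is optimal for (RP).*

*Let $I$ be a gap, with slope $\theta$ as in (4.2). Then*
$$\beta_1(y-y_Q)+\theta f''(y)=0,\qquad\beta_1+\theta f'''(y)\ge0\qquad\text{a.e. on }\{u\in\rho I\}.\tag{4.4}$$

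When $\Phi$ is smooth, the adjoint state $p$ equals $-\theta$ on this set. The second expression in (4.4) is then the coefficient $\beta_1-pf'''(y)$ in the second derivative computed in [19].

*Proof.* Up to a null set, $\{u\in\rho I\}$ is a countable union of compact sets $K$ as in Section 3, on each of which $u$ stays in a compact subset of $\rho I$. Fix such a set. By Theorem 3.2, it suffices to prove (3.7).

Let $z\in\mathcal Z$ be small, write $e=e(z)$, and take $h,k,\tilde y$ from Lemma 3.3. The quantities $\|h\|_\infty$, $\|k\|_\infty$ and $e$ tend to zero with $\|z\|_{\mathcal Z}$. In particular, $u+h\in\rho I$ on $K$, so that
$$G((u+h)/\rho)=G(u/\rho)+\theta h\quad\text{a.e. in }Q.$$
Since $\iint Lz=0$, we have $\big|\iint h-\iint(f'(y+z)-f'(y))\big|\le e$. Moreover, $\tilde y=y$ on $\Sigma$ and at $t=T$.

Let $J^*$ be the cost of $(u,u_\Gamma)$ in (RP), and let $\mathcal D(z)$ be the left-hand side of (3.7). With (3.8), we conclude that
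$$J(\tilde y,u_\Gamma)+\iint_QG\big((u+h)/\rho\big)\le J^*+\mathcal D(z)+Ce.\tag{4.5}$$
It remains to show that the left-hand side of (4.5) is at least $J^*-Ce$. This is clear if $e=0$, because then $k=0$. Assume that $e>0$.

*Case (ii).* Choose $c_0>0$ with $[-c_0,c_0]\subset\operatorname{conv}E$, and put $\sigma:=C_1e/c_0$. Then $|k/\sigma|\le c_0$, and
$$\frac{u+h+k}{\rho+\sigma}=\frac\rho{\rho+\sigma}\,\frac{u+h}\rho+\frac\sigma{\rho+\sigma}\,\frac k\sigma.$$
Hence $u+h+k$ is admissible for the amplitude $\rho+\sigma$. Since $G$ is convex, bounded and nonnegative,
$$m(\rho+\sigma)\le J(\tilde y,u_\Gamma)+\iint_QG\big((u+h)/\rho\big)+C\sigma.$$
By (4.3), $m(\rho+\sigma)\ge J^*-C\sigma$ for small $\sigma$. This gives the required lower bound.

*Case (i).* Take $w_0,\delta,M$ from (H1) for $v=y(T)$. Let $\mathcal S$ be the map from the bulk control to the state, with $u_\Gamma$ fixed. By Lemma 5.1, there is a bounded $k_0$, vanishing outside $K$, such that $\xi:=D\mathcal S(u)k_0$ satisfies $\|\xi(T)-w_0\|_\infty\le\delta/2$.

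Put $\sigma:=Be$, with a constant $B$ to be chosen. Let $\hat u:=u+h+\sigma k_0$ and $\hat y:=\mathcal S(\hat u)$. Since $\mathcal S$ is continuously differentiable,
$$\|\hat y-\tilde y-\sigma\xi\|_\infty\le C\|k\|_\infty+o(1)\,\sigma\le\big(CC_1/B+o(1)\big)\sigma,$$
where $o(1)\to0$ as $\|z\|_{\mathcal Z}\to0$ for fixed $B$. We fix $B$ so large that the right-hand side is at most $\delta\sigma/2$ for all small $z$.

As $\tilde y(T)=y(T)$, hypothesis (H1) gives $\Phi(\hat y(T))\le\Phi(\tilde y(T))+M\sigma$. For small $z$ we have $\hat u\in\rho I$ on $K$. Thus $\hat u$ is admissible, and its cost exceeds the left-hand side of (4.5) by at most $C\sigma$. By local optimality, that cost is at least $J^*$. This again gives the required lower bound. ∎

### 4.3 Existence of optimal controls

We now add the structural assumption on the bulk potential.

**(A5)** $\liminf_{|r|\nearrow1}f''(r)>0$, and (1.6) holds.

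For $f_{\log}$, the zeros of $f''$ are $\pm r_s$ with $r_s=\sqrt{1-c_1/c_2}$, and $f'''(r)=4c_1r/(1-r^2)^2$. Since $f'(0)=0$ and $f''<0$ on $(-r_s,r_s)$, the number $\mu_*:=-f_{\log}'(r_s)$ is positive. Hence the tilted potential $f_{\log}(r)+\mu r$ satisfies (A5) exactly if $|\mu|<\mu_*$, that is, exactly if it has two wells.

**Theorem 4.3** (Existence without convexity)**.** *Assume (A1)–(A5). There is $\kappa>0$, depending only on $f$ and $y_Q$, with the following property. Suppose that $\rho\beta_1\le\kappa\alpha$, that $m(\rho)<\infty$, and that (H1) or (H2) holds. Then:*

*(a) Every optimal control of (RP) satisfies $u\in\rho E_*$ a.e. in $Q$. Under (H1), so does every control of finite cost that is locally optimal for (RP) in the sense of $L^\infty$.*

*(b) Problem (CP) has a solution. Problems (CP) and (RP) have the same optimal value and the same solutions.*

*(c) Every minimizing sequence of (CP) has a subsequence converging weakly-star to a solution, along which the bulk controls converge strongly in $L^2(Q)$. For the support cost (1.5), the characteristic functions of the sets $\{u_n\neq0\}$ converge in $L^1(Q)$ to that of $\{u\ne0\}$.*

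*Proof.* (a) By (A5), $f''$ has finitely many zeros $r_1,\dots,r_\ell$. They are simple, and $|f''|$ is bounded away from zero outside any neighborhood of them.

By the implicit function theorem, there is $\kappa>0$ such that, for $|\lambda|\le\kappa$ and $|s|\le\|y_Q\|_\infty$, the solutions $r\in(-1,1)$ of
$$f''(r)+\lambda(r-s)=0$$
are given by $\ell$ functions $Y_i(\lambda,s)$ of class $C^2$, with $Y_i(0,s)=r_i$. As $\lambda\to0$, the functions $Y:=Y_i(\lambda,y_Q)$ converge to $r_i$ in $C^2(\overline Q)$. By (1.6), we may decrease $\kappa$ so that, for all $i$ and all $|\lambda|\le\kappa$,
$$\big(LY+f'(Y)\big)\big(f'''(Y)+\lambda\big)<0\quad\text{in }\overline Q.\tag{4.6}$$

Suppose that $\{u\in\rho I\}$ has positive measure for some gap $I$. Put $\lambda:=\beta_1/\theta$. Then $|\lambda|\le\kappa$ by (4.2).

By the first relation in (4.4), there is an index $i$ such that $y=Y$ on a subset $S\subset\{u\in\rho I\}$ of positive measure. By (2.5) and (1.1), $u=LY+f'(Y)$ a.e. on $S$.

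On the other hand, (4.2) and (4.4) give $\theta u>0$ and $\theta(f'''(Y)+\lambda)\ge0$ a.e. on $S$. Hence $u\,(f'''(Y)+\lambda)\ge0$ there, which contradicts (4.6). As there are only countably many gaps, (a) follows.

(b) Every admissible control of (CP) is admissible for (RP), with a cost that is no larger. By (a) and (4.1), every solution of (RP) is admissible for (CP) and has the same cost in both problems. Since (RP) has a solution, (b) follows.

(c) Pass to a weakly-star convergent subsequence. It is also minimizing for (RP), and its limit $(u,u_\Gamma)$ is a solution. Both summands of the convexified cost are lower semicontinuous along the sequence, so both converge to their values at the limit. Consequently,
$$\lim\iint_Qg(u_n/\rho)=\lim\iint_QG(u_n/\rho)=\iint_QG(u/\rho)=\iint_Qg(u/\rho).\tag{4.7}$$

We now use an extreme point argument, as in [22]. Let $(\pi_X)$ be the Young measure of a further subsequence of $u_n/\rho$. By (4.7), equality holds in Jensen's inequality for $G$ and $\pi_X$ at almost every $X$. If $\pi_X$ were not a Dirac mass, $G$ would be affine near the barycenter $u(X)/\rho$, which (a) excludes. Thus $u_n\to u$ in measure, and hence in $L^2(Q)$.

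For the cost (1.5), relation (4.7) now gives $|\{u_n\ne0\}|\to|\{u\ne0\}|$. Convergence in measure gives $|\{u\ne0\}\setminus\{u_n\ne0\}|\to0$. Together these prove the last claim. ∎

**Corollary 4.4** (Sparsest steering)**.** *Assume (A1), (A2) and (A5), and let $u_\Gamma=0$. Let $\mathcal M\subset C(\overline\Omega)$ be closed, for instance a single state. Suppose that $y(T)\in\mathcal M$ for some control with $|u|\le\rho_0$, where $\rho_0>0$.*

*Then, for almost every $\rho\ge\rho_0$, the problems*
$$\min|\{u\ne0\}|\qquad\text{and}\qquad\min\|u\|_{L^1(Q)},\qquad\text{both subject to }|u|\le\rho,\ \ y(T)\in\mathcal M,$$
*have the same nonempty set of solutions. Every solution takes only the values $-\rho,0,\rho$. If $\mathcal M$ is convex with nonempty interior, this holds for every $\rho\ge\rho_0$.*

*Proof.* Take $\beta_1=\beta_2=\rho_\Gamma=0$, let $\Phi$ be the indicator function of $\mathcal M$, and use (1.5) with $\alpha=1$ and $\nu=0$. Then $G(v)=|v|$ and $E_*=\{-1,0,1\}$. Apply Theorem 4.3. ∎

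**Remark 4.5.** Take $\rho=1$, $E=[\rho_{\min},\rho_{\max}]\ni0$ and $g(v)=\alpha|v|$, with a quadratic terminal cost. This is the fully sparse problem of [19] without the Tikhonov term for the bulk control. Under (A1)–(A5), and if $\beta_1\le\kappa\alpha$, Theorem 4.3(a) shows that every locally optimal bulk control takes only the values $\rho_{\min},0,\rho_{\max}$.

### 4.4 Counterexamples

We finally show that none of the three main restrictions can be dropped: the double well structure, the smallness of $\beta_1$, and the convexity of the cost of the boundary control. In this subsection $g$ is given by (1.5) with $\nu=0$, and $f_\Gamma=f$, $\rho_\Gamma=\rho$, $\nu_\Gamma=0$, $\beta_2=\beta_1$.

**Theorem 4.6.** *In each of the following cases there are data, with a constant initial value and a quadratic terminal cost, for which the infimum is not attained.*

*(a) Problem (CP) with $\beta_1=0$ and $f(r)=f_{\log}(r)+\mu r$, for any given $|\mu|>\mu_*$.*

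*(b) Problem (CP) with $f=f_{\log}$, a constant target $y_Q\in(-1,1)$, and large $\beta_1$.*

*(c) Problem (CP) in the unit ball, with $\beta_1=0$ and $f=f_{\log}$, and with $\alpha_\Gamma\iint_\Sigma|u_\Gamma|$ replaced by $\rho\alpha_\Gamma|\{u_\Gamma\ne0\}|$.*

*Proof.* In all three cases the convexified problem has the control cost $a\|u\|_{L^1(Q)}+\alpha_\Gamma\|u_\Gamma\|_{L^1(\Sigma)}$, where $a:=\alpha/\rho$.

**Step 1: a uniqueness criterion.** Let $y_0\in(0,1)$ and $y_Q=y_\Sigma$ be constants. Comparison with the subsolution $y_0-(\rho+\max_{[0,y_0]}|f'|)\,t$ shows that all admissible states are positive if $T$ is small. The bound on $T$ is locally uniform in $y_0$.

Let $\bar y$ be the state of an admissible control $(\bar u,\bar u_\Gamma)$. Suppose that a positive function $q\in C^{2,1}(\overline Q)$ satisfies
$$-q'+Aq+f''(\bar y)q=\beta_1(y_Q-\bar y),\qquad q\in a\,\partial|\cdot|(\bar u)\ \text{ in }Q,\qquad q\in\alpha_\Gamma\,\partial|\cdot|(\bar u_\Gamma)\ \text{ on }\Sigma.\tag{4.8}$$
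For any $\beta>0$, choose $\Phi(v):=\frac\beta2\|v-\bar y(T)-q(T)/\beta\|_{\mathcal H}^2$.

Let $\bar y+z$ be the state of another admissible control, and put $R:=f'(\bar y+z)-f'(\bar y)-f''(\bar y)z$. Testing the equation for $z$ with $q$ gives
$$(z(T),q(T))_{\mathcal H}+\iint\beta_1(y_Q-\bar y)z+\iint qR=\iint q\,(u-\bar u),$$
where each double integral is the sum of its bulk and surface parts.

By (4.8) and the convexity of the terms in the cost, the convexified cost of $(u,u_\Gamma)$ exceeds that of $(\bar u,\bar u_\Gamma)$ by at least $\iint qR$. Since $f'$ is strictly convex on $[0,1)$, this is positive unless $z=0$. Hence $(\bar u,\bar u_\Gamma)$ is the unique solution of the convexified problem.

**Step 2: choice of the data.** In case (a) we may assume $\mu>\mu_*$, by symmetry. Take
$$\bar y\equiv r_s,\qquad\bar u=\bar u_\Gamma=\mu-\mu_*,\qquad\rho>\mu-\mu_*,\qquad q\equiv a=\alpha_\Gamma.$$

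In case (b), take $r\in(0,1)$ with $0<f'(r)<\rho$, and put
$$\bar y\equiv r,\qquad\bar u=\bar u_\Gamma=f'(r),\qquad q\equiv a=\alpha_\Gamma,\qquad y_Q=r+af''(r)/\beta_1.$$
This target lies in $(0,1)$ for large $\beta_1$.

In case (c), take $\bar y,q,\bar u_\Gamma$ from Lemma 5.2, together with $\bar u=0$, $\alpha_\Gamma=1$ and $a\ge\max q$.

In each case (4.8) holds.

**Step 3: nonattainment.** Consider the control $\bar u$ in cases (a) and (b), and $\bar u_\Gamma$ in case (c). It takes its values in $(0,\rho)$ and is therefore a weak-star limit of controls with values in $\{0,\rho\}$. For such controls the support cost equals the convexified cost. By Lemma 2.2, the nonconvex and the convexified problem have the same infimum.

A solution of the nonconvex problem would thus solve the convexified one, and so it would equal $(\bar u,\bar u_\Gamma)$. But the nonconvex cost of this control is strictly larger than its convexified cost. ∎

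## 5 Appendix

**Lemma 5.1.** *Let $K\subset Q$ be compact with positive measure, and let $\mathbf V$ be bounded. For bounded $k$ vanishing outside $K$, let $\xi_k$ solve (2.1) with $s=0$, $\xi_0=0$ and $\mathbf F=(k,0)$. Then the functions $\xi_k(T)$ are dense in $C(\overline\Omega)$.*

*Proof.* Let $t_1<T$ be larger than all times occurring in $K$. We first show that the functions $\xi_k(t_1)$ are dense in $\mathcal H$.

Let $\varphi\in\mathcal H$ be orthogonal to all of them, and solve
$$-p'+Ap+\mathbf Vp=0\ \text{ on }(0,t_1),\qquad p(t_1)=\varphi.$$
By duality, $p=0$ a.e. on $K$. Let $X_0=(x_0,t_0)$ be a point of density of $K$ for the metric $d$. As $r\searrow0$, every point of $P_{r/4}(X_0)$ lies within distance $o(r)$ of a zero of $p$. By (2.4),
$$\sup_{P_{r/4}(X_0)}|p|\le o(1)\sup_{P_r(X_0)}|p|.$$
So $p$ vanishes to infinite order at $X_0$.

By the theorem of Escauriaza and Fernández [5], a solution of $|\partial_tp+\Delta p|\le C|p|$ that vanishes to infinite order at an interior point $(x_0,t_0)$ vanishes on the connected component of the time slice containing that point. Hence $p(\cdot,t_0)=0$ in $\Omega$. Since $p(t_0)\in\mathcal V$, its surface component vanishes too.

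We next use backward uniqueness [12]: if $A$ is nonnegative and selfadjoint, a strong solution of $\|p'-Ap\|_{\mathcal H}\le C\|p\|_{\mathcal H}$ with $p(t_0)=0$ vanishes for $t\ge t_0$. This gives $\varphi=0$.

Now let $w\in C^2(\overline\Omega)$, and let $U(t,s)$ be the evolution operator of (2.1). The function $U(t,t_1)w-w$ solves (2.1) with zero initial value and a right-hand side that is bounded independently of $t_1$. By (2.2),
$$\|\xi_k(T)-w\|_{C(\overline\Omega)}\le C(T-t_1)^{-7/8}\|\xi_k(t_1)-w\|_{\mathcal H}+C_w(T-t_1)^{1/8}.$$
We choose first $t_1$ close to $T$ and then $k$. Since $C^2(\overline\Omega)$ is dense in $C(\overline\Omega)$, the assertion follows. ∎

**Lemma 5.2.** *Let $\Omega$ be the unit ball and $f=f_\Gamma=f_{\log}$. Let $r\in(0,1)$ satisfy $0<f'(r)<\rho$. For every sufficiently small $T$ there are a constant $y_0$ with $|y_0-r|\le\rho T$, a continuous function $\bar u_\Gamma:[0,T]\to(0,\rho)$, and a positive $q\in C^{2,1}(\overline Q)$ such that*
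$$-q'+Aq+f''(\bar y)q=0,\qquad q=1\ \text{ on }\Sigma,$$
*where $\bar y$ is the state of $(0,\bar u_\Gamma)$.*

*Proof.* Choose a smooth, positive, radial function $q_T$ that satisfies $\Delta q_T=f''(r)q_T$ near $\Gamma$, with $q_T=1$ and $\partial_{\mathbf n}q_T=-f''(r)$ on $\Gamma$. It is obtained by solving an ordinary differential equation near $|x|=1$ and extending the solution. Put
$$\delta:=\tfrac12\min\{f'(r),\rho-f'(r)\},\qquad\mathcal X:=\{\phi\in C^1[0,T]:\ \phi(T)=r,\ |\phi'|\le\delta\}.$$

For $\phi\in\mathcal X$, let $y$ solve the Dirichlet problem
$$Ly+f'(y)=0\ \text{ in }Q,\qquad y=\phi\ \text{ on }\Sigma,\qquad y(0)\equiv\phi(0).$$
For small $T$, comparison with constants confines $y$ to the interval between the positive well of $f$ and $(1+r)/2$. The function $y-\phi$ has zero data and a uniformly bounded right-hand side. The $W^{2,1}_{11}$ estimate [11, Ch. IV] and the embedding theorem give
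$$\|y-\phi\|_{C^{3/2,3/4}(\overline Q)}\le CT^{1/11}.\tag{5.1}$$

Extend $y$ by $\phi(0)$ to negative times. On $\Omega\times(T-1,T)$ solve
$$-\partial_tq-\Delta q+f''(y)q=0,\qquad q=1\ \text{ on }\Gamma,\qquad q(T)=q_T.$$
Both $y$ and $q$ are radial, and $q>0$.

The function $q-q_T$ has zero data and the right-hand side $F=\Delta q_T-f''(y)q_T$. This right-hand side is bounded in $C^{3/2,3/4}$. It vanishes on $\Gamma\times\{T\}$ because $\phi(T)=r$, so the compatibility conditions of orders zero and one hold. By [11, Thm. IV.5.2], $q$ is bounded in $C^{7/2,7/4}$, uniformly in $\phi$ and $T$.

On $\Gamma\times\{T\}$ we have $\partial_t\partial_{\mathbf n}q=-\partial_{\mathbf n}F=f'''(r)\partial_{\mathbf n}y$. With (5.1), this yields
$$|\partial_t\partial_{\mathbf n}q|\le C\big(T^{1/11}+T^{1/4}\big)\quad\text{on }\Sigma.$$

Since $f'''(r)>0$, we can define $\tilde\phi$, with values near $r$, by $f''(\tilde\phi)=-\partial_{\mathbf n}q$. For small $T$, the map $\phi\mapsto\tilde\phi$ sends $\mathcal X$ into a subset of $\mathcal X$ that is bounded in $C^{5/4}[0,T]$. It is continuous, by these bounds and the uniqueness of solutions to the two Dirichlet problems. Schauder's fixed point theorem (see, e.g., [10]) gives a fixed point $\phi$.

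Put $\bar y:=y$, $y_0:=\phi(0)$ and $\bar u_\Gamma:=\phi'+\partial_{\mathbf n}\bar y+f'(\phi)$. By (5.1) and the choice of $\delta$, we have $0<\bar u_\Gamma<\rho$ for small $T$. Finally, $q=1$ and $\partial_{\mathbf n}q+f''(\phi)=0$ on $\Sigma$, which is the surface part of the equation for $q$. ∎

## References

[1] E. Casas, D. Wachsmuth, First and second order conditions for optimal control problems with an $L^0$ term in the cost functional, *SIAM J. Control Optim.* 58 (2020).

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[3] P. Colli, G. Gilardi, J. Sprekels, On a Cahn–Hilliard system with convection and dynamic boundary conditions, *Ann. Mat. Pura Appl.* 197 (2018).

[4] P. Colli, J. Sprekels, Optimal control of an Allen–Cahn equation with singular potentials and dynamic boundary condition, *SIAM J. Control Optim.* 53 (2015).

[5] L. Escauriaza, F. J. Fernández, Unique continuation for parabolic operators, *Ark. Mat.* 41 (2003).

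[6] L. Ferreri, I. Mazari-Fouquer, R. Prunier, Unstable free boundary problems in optimal control theory: existence and regularity, arXiv:2605.00694.

[7] S. Ganguly, K. Kashima, Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence, arXiv:2601.07256.

[8] F. M. Hante, S. Sager, Relaxation methods for mixed-integer optimal control of partial differential equations, *Comput. Optim. Appl.* 55 (2013).

[9] K. Ito, K. Kunisch, Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost, *SIAM J. Control Optim.* 52 (2014).

[10] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[11] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

[12] J.-L. Lions, B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.* 8 (1960).

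[13] H. Lou, Existence of optimal controls for semilinear parabolic equations without Cesari-type conditions, *Appl. Math. Optim.* 47 (2003).

[14] A. Målqvist, D. Peterseim, Localization of elliptic multiscale problems, *Math. Comp.* 83 (2014).

[15] I. Mazari-Fouquer, G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, arXiv preprint, 2022.

[16] I. Mazari, G. Nadin, Y. Privat, Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate, *Comm. Partial Differential Equations* 47 (2022).

[17] M. Nagahara, D. E. Quevedo, D. Nešić, Maximum hands-off control: a paradigm of control effort minimization, *IEEE Trans. Automat. Control* 61 (2016).

[18] L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, *J. Math. Anal. Appl.* 7 (1963).

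[19] J. Sprekels, F. Tröltzsch, Second-order sufficient conditions for sparse optimal control of singular Allen–Cahn systems with dynamic boundary conditions, arXiv preprint, March 2023.

[20] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.* 44 (2009).

[21] F. Tröltzsch, D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191.

[22] A. Visintin, Strong convergence results related to strict convexity, *Comm. Partial Differential Equations* 9 (1984).

[23] D. Wachsmuth, Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost, *SIAM J. Control Optim.* 57 (2019).
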